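# Sharp smoothness of multi-center functions for limited-range coverage of convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the multi-center objective of coverage control in a convex polytope of $\mathbb R^d$, $d\ge2$, for an arbitrary non-increasing performance function. For bounded densities, the objective has a Lipschitz constant independent of the number of agents. For $C^1$ densities and distinct agents, it is locally $C^{1,1/2}$ in the plane, locally $C^{1,1}$ in dimension three, and $C^2$ in higher dimensions, degenerate configurations included. If also the density is positive, there are at least two agents, and the range is less than half the diameter, then the gradient is locally Hölder, locally Lipschitz or $C^1$ on the interior configurations exactly when an explicit function of one variable is. For Lipschitz densities we prove a one-sided Lipschitz bound on the gradient, which makes the gradient flow well posed from distinct initial positions, and we give a discrete-time ascent with a rate.

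## Introduction

A standard way to deploy mobile sensors $P=(p_1,\dots,p_n)$ in an environment $Q$ is to let them climb the gradient of the *multi-center function*
$$\mathcal H(P)=\int_Q\max_{1\le i\le n}f(|q-p_i|)\,\phi(q)\,dq .$$
Here $\phi$ is a density and the non-increasing function $f$ measures sensing performance. A limited sensing range typically gives $f$ a corner or a jump. The smoothness that $\mathcal H$ retains determines whether the closed loop has unique trajectories, which step sizes are safe, and whether Newton methods apply.

The basic result is due to Cortés, Martínez and Bullo [1, Theorem 2.2]. For a convex polygon and a piecewise differentiable $f$ with finitely many jumps, it states that $\mathcal H$ is Lipschitz, and is $C^1$ where the agents are distinct. It gives no modulus of continuity for the gradient.

More is known in two situations. The first is that of smooth costs. Liu et al. [2] proved $C^2$ smoothness for $f(r)=-r^2$ with smooth densities on convex domains. Building on [3], de Gournay, Kahn and Lebrat [4] treated costs of class $W^{2,\infty}$ and continuous $W^{1,1}$ densities under transversality hypotheses; see [5] for the quadratic energy with prescribed masses. These results exclude a corner or a jump at the sensing radius. The second situation is the volume of a union of balls, whose first derivative is classical [6, 7]. In the plane, Birgin, Laurain, Massambone and Santana [8] computed its Hessian at nondegenerate configurations and showed that it can fail to exist at others, such as those with tangent disks. We know of no result that identifies the performance functions for which $\mathcal H$ has a given smoothness.

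Our results, for convex polytopes in any dimension $d\ge2$, are as follows.

1. For every non-increasing $f$ and bounded $\phi$ we obtain a Lipschitz constant independent of $n$. In the plane it is $2\sqrt{\operatorname{area}(Q)}\,\sup\phi\,\operatorname{osc}f$, and the factor $2$ cannot be lowered below $\sqrt2$. We also characterize the $f$ for which $\mathcal H$ is $C^1$ at distinct agents for all bounded densities. This shows that the $C^1$ statement in [1] needs a further hypothesis on $\phi$, such as continuity.

2. We attach to $f$ an explicit function $M$ of one variable. For $C^1$ densities and distinct interior agents, $\nabla\mathcal H$ inherits Hölder, Lipschitz and $C^1$ regularity from $M$. The converse holds if $\phi>0$, $n\ge2$ and the range is below $\operatorname{diam}(Q)/2$. The smoothness valid for all $f$ is thus $C^{1,1/2}$ for $d=2$, $C^{1,1}$ for $d=3$, and $C^2$ for $d\ge4$. If $n\ge4$, $\phi$ is positive and continuous, and $f$ is not constant on $(0,\operatorname{diam}Q)$, then $\mathcal H$ is not $C^3$.

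3. For Lipschitz densities and every $f$, we show that $\mathcal H$ is locally semiconcave where the agents are distinct. The gradient flow therefore has unique forward trajectories, although in the plane its vector field need not be Lipschitz. Hölder continuity of the density is not enough for this. For Lipschitz densities we also give a distributed discrete-time ascent with no line search and with a rate for the gradient.

The main tool is a differentiation rule for integrals of a radial measure, possibly singular, over a moving polytope. It replaces the conservation-of-mass law of [1]. It uses no parameterization of the cell boundaries, so changes in the combinatorics of the Voronoi partition cause no difficulty. We do not address convergence of trajectories to a single configuration; see [9] for the quadratic cost.

Section 1 introduces the radial measure and the differentiation rule. Section 2 contains the smoothness theorems, and Section 3 applies them to coverage algorithms. Section 4 lists some open questions. Two technical proofs are given in the appendices.

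## 1. Preliminaries

Throughout, $d\ge2$ and $Q\subset\mathbb R^d$ is a compact convex polytope with $N$ facets, diameter $D$ and volume $|Q|>0$. We write $\hat x=x/|x|$ and let $\kappa_k$ be the volume of the unit ball of $\mathbb R^k$. Spheres carry their surface measure, which on $\mathbb S^0$ is counting measure. A *density* is a bounded measurable $\phi:Q\to[0,\infty)$, and $\|\phi\|=\sup|\phi|$. A function is $C^k$ on a set if it extends to a $C^k$ function on a neighborhood of that set.

### 1.1. Performance functions and radial measures

A *performance function with range $\rho$* is a non-increasing $f:[0,\infty)\to\mathbb R$ that is constant on $[\rho,\infty)$. Finite range is no restriction, because replacing $f(r)$ by $f(\min\{r,D\})$ does not change $\mathcal H$ on $Q^n$. Let $\nu=-df$ be the finite measure on $(0,\rho]$ such that $f(r)=f(\rho)+\nu((r,\infty))$ at all continuity points $r>0$. Its mass is $\|\nu\|=f(0^+)-f(\rho)$. Define a finite rotation-invariant measure $\mu$ on $\mathbb R^d$, with mass $\|\mu\|$, by
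$$\int g\,d\mu=\int\!\!\int_{\mathbb S^{d-1}}g(Ru)\,R^{d-1}\,du\,d\nu(R).$$
Hyperplanes are $\mu$-null. If $f$ is absolutely continuous, then $d\mu=-f'(|x|)\,dx$.

Set $K(R,s)=R(R^2-s^2)^{(d-3)/2}$ for $R>|s|$, and $K(R,s)=0$ otherwise. For a unit vector $a$, define a measure $\sigma_{a,s}$ on the hyperplane $\{a\cdot x=s\}$ by
$$\int g\,d\sigma_{a,s}=\int_{R>|s|}K(R,s)\int_{\mathbb S^{d-1}\cap a^\perp}g\big(sa+\sqrt{R^2-s^2}\,w\big)\,dw\,d\nu(R).\tag{1}$$
Slicing each sphere by parallel hyperplanes gives
$$\int g\,d\mu=\int_{\mathbb R}\int g\,d\sigma_{a,s}\,ds.\tag{2}$$
The mass of $\sigma_{a,s}$ and its primitive are
$$m(s)=|\mathbb S^{d-2}|\int K(R,s)\,d\nu(R),\qquad M(s)=\int_{-\infty}^s m(r)\,dr=\mu\{a\cdot x\le s\}.\tag{3}$$
The function $M$ is continuous, whereas $m$ may be infinite when $d=2$. In the plane, $m$ is the Abel transform of $-f'$. Writing $x=sa+z$ with $z\perp a$, we read off from (1) that, for every $s$,
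$$\int\frac{|z|}{|x|}\,d\sigma_{a,s}\le c_\nu:=|\mathbb S^{d-2}|\int R^{d-2}\,d\nu(R)<\infty.\tag{4}$$

The following facts are proved in Appendix A.

**Lemma 1.1.**

(i) *$M$ is $C^1$ on $(0,\infty)$, respectively on $\mathbb R$, if and only if $m$ is finite and continuous there.*

(ii) *If $d\ge4$, then $M\in C^1(\mathbb R)$.*

(iii) *If $d=3$, then $M$ is Lipschitz. It is $C^1$ on $\mathbb R$ if $\nu$ has no atoms, and it is not $C^1$ on $(0,\infty)$ otherwise.*

(iv) *If $d=2$, then $M$ is $\frac12$-Hölder. If $\nu$ has an atom, $M$ is not locally $\gamma$-Hölder on $(0,\infty)$ for any $\gamma>\frac12$. If $f$ is $\beta$-Hölder with $\beta>\frac12$, then $M\in C^1(\mathbb R)$.*

(v) *If $d\ge3$, or if $\nu$ has no atoms, every hyperplane other than $\{a\cdot x=s\}$ is $\sigma_{a,s}$-null.*

We call $f$ *regular* if it is smooth and $f'$ has compact support in $(0,\infty)$. To approximate a general $f$, restrict $\nu$ to $(\epsilon,\infty)$ and convolve with a smooth probability density compactly supported in $(0,\epsilon)$. The resulting measures $\nu_\epsilon$ have mass at most $\|\nu\|$ and converge weakly to $\nu$. The regular functions $f_\epsilon(r)=f(\rho)+\nu_\epsilon((r,\infty))$ converge boundedly to $f$ outside a countable set. Their multi-center functions therefore converge pointwise to $\mathcal H$.

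### 1.2. Voronoi cells in the frame of an agent

Let $\mathcal S\subset(\mathbb R^d)^n$ be the set of configurations in which two agents coincide, and put
$$\mathcal D=Q^n\setminus\mathcal S,\qquad \mathcal D^\circ=(\operatorname{int}Q)^n\setminus\mathcal S,\qquad \delta(P)=\min_{i\ne j}|p_i-p_j|,$$
with $\delta=D$ if $n=1$. For $P\notin\mathcal S$, let $V_i(P)$ be the set of points of $Q$ for which $p_i$ is a nearest agent. The translated cell $C_i(P)=V_i(P)-p_i$ is cut out by $n-1+N$ *constraints* $a\cdot x\le b$ that depend smoothly on $P$:

- for each $j\ne i$, $a=(p_j-p_i)/|p_j-p_i|$ and $b=|p_j-p_i|/2$;
- for each facet of $Q$, $a$ is the outward unit normal and $b$ is the signed distance from $p_i$ to the hyperplane of the facet.

All offsets $b$ are nonnegative on $\mathcal D$ and positive on $\mathcal D^\circ$. If $h=\max_i|p_i-p_i'|$, corresponding constraints at $P$ and $P'$ satisfy
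$$|b-b'|\le h,\qquad |a-a'|\le 4h/\delta(P),\tag{5}$$
and $a=a'$ for facets.

For $P\in\mathcal D$, the $n-1+N$ hyperplanes of each agent are distinct. Indeed, $p_j$ is the mirror image of $p_i$ in their bisector, so different agents give different bisectors. A bisector strictly separates two points of $Q$, so it cannot contain a facet. Distinctness persists on an open neighborhood $\mathcal U$ of $\mathcal D$ in $(\mathbb R^d)^n\setminus\mathcal S$.

### 1.3. Radial integrals over moving polytopes

**Lemma 1.2.** *For unit vectors $a,a'$ and real numbers $b,b'$,*
$$\mu\big(\{a\cdot x\le b\}\,\triangle\,\{a'\cdot x\le b'\}\big)\le|M(b)-M(b')|+\tfrac12\|\mu\|\,|a-a'|.$$

*Proof.* Changing the offset alone gives the first term. Now let $b=b'$ and let $\theta\le\frac\pi2|a-a'|$ be the angle between $a$ and $a'$. Consider the group of rotations in a plane containing both vectors. Each orbit meets the first half-space in an arc, possibly empty or full, and meets the second in the same arc rotated by $\theta$. The symmetric difference thus occupies a fraction at most $\theta/\pi$ of each orbit. Since $\mu$ is invariant, its measure is at most $\|\mu\|\theta/\pi$. ∎

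The next result is proved in Appendix B. It does not require the hyperplanes to be in general position.

**Proposition 1.3.** *Let $P$ range over an open set $\mathcal O$. Consider finitely many functions $\ell_l(x,P)=b_l(P)-a_l(P)\cdot x$, with $a_l,b_l$ smooth and $|a_l|=1$, whose zero hyperplanes are distinct for each $P$. Assume that $M\in C^1(\mathbb R)$, or that $M\in C^1((0,\infty))$ and all $b_l>0$. Let $C(P)=\{x:\ell_l(x,P)\ge0\text{ for all }l\}$, and let $\psi$ be $C^1$ on $\mathbb R^d\times\mathcal O$. Then $\Phi(P)=\int_{C(P)}\psi\,\hat x\,d\mu$ is $C^1$ on $\mathcal O$, and its derivative in a direction $v$ is*
$$\partial_v\Phi=\int_{C(P)}(\partial_v\psi)\,\hat x\,d\mu+\sum_l\int_{C(P)}\psi\,(\partial_v\ell_l)\,\hat x\,d\sigma_{a_l,b_l}.\tag{6}$$

## 2. Smoothness in limited-range locational optimization

We regard $\mathcal H$ as a function on $(\mathbb R^d)^n$. The candidate for its $i$th partial gradient is
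$$G_i(P)=\int_{C_i(P)}\phi(p_i+x)\,\hat x\,d\mu(x)=\int g_i(R,P)\,d\nu(R),\tag{7}$$
where
$$g_i(R,P)=R^{d-1}\int_{\{u\in\mathbb S^{d-1}:\,Ru\in C_i(P)\}}\phi(p_i+Ru)\,u\,du .$$
In the setting of [1] this is the formula given there, with the atoms of $\nu$ producing the integrals over arcs.

Suppose that $\phi$ has modulus of continuity $\omega$. Split the integrals in (7) over $C_i(P)\cap C_i(P')$ and $C_i(P)\triangle C_i(P')$. Lemma 1.2 and (5) give
$$|G_i(P)-G_i(P')|\le\|\mu\|\,\omega(h)+\|\phi\|\sum_l|M(b_l)-M(b_l')|+2(n-1)\|\phi\|\|\mu\|\frac{h}{\delta(P)},\tag{8}$$
where $l$ runs over the constraints of agent $i$.

We begin with the first-order properties.

**Theorem 2.1.** *Let $\phi$ be a density and $f$ a performance function.*

(i) *For all $P,P'\in Q^n$,*
$$|\mathcal H(P)-\mathcal H(P')|\le\kappa_{d-1}^{1/d}\,(d|Q|)^{1-1/d}\,\|\phi\|\,\|\nu\|\Big(\sum_i|p_i-p_i'|^d\Big)^{1/d}.$$
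*The last factor is at most the Euclidean distance $|P-P'|$.*

(ii) *If $\phi$ is continuous, or if $\nu$ is absolutely continuous, then $\mathcal H$ is $C^1$ outside $\mathcal S$ and $\partial\mathcal H/\partial p_i=G_i$.*

(iii) *If $\nu$ is not absolutely continuous on $(0,D)$, then for every $n$ there is a density for which $\mathcal H$ is not differentiable at some point of $\mathcal D^\circ$.*

*Proof.* First let $f$ be regular. The integrand of $\mathcal H$ is then Lipschitz in $P$, uniformly in $q$. It is $C^1$ near $P\notin\mathcal S$ whenever $q$ lies on no bisector. Dominated convergence gives (ii) in this case, for every density.

We next prove (i). For $P\in\mathcal D$, the convex set $C_i$ contains the origin, so it contains the cone over $C_i\cap\{|x|=R\}$. That spherical set therefore has area at most $d|V_i|/R$. Also $\int_{\mathbb S^{d-1}}(u\cdot e)_+\,du=\kappa_{d-1}$ for every unit vector $e$. Since $\phi\ge0$,
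$$|g_i(R,P)|\le\|\phi\|\min\Big\{\frac{d|V_i|}{R},\ \kappa_{d-1}R^{d-1}\Big\}\le\|\phi\|\,\kappa_{d-1}^{1/d}(d|V_i|)^{1-1/d}.$$
The last step takes the geometric mean with weights $1-1/d$ and $1/d$, which eliminates $R$. Integrate against $\nu$, and use Hölder's inequality with $\sum_i|V_i|=|Q|$. This bounds $|\sum_iG_i\cdot v_i|$ by the constant in (i) times $(\sum_i|v_i|^d)^{1/d}$. A segment starting outside $\mathcal S$ meets $\mathcal S$ in finitely many points. For regular $f$, (i) follows by integration along segments and by continuity. For general $f$, pass to the limit from $f_\epsilon$.

For (ii) with continuous $\phi$, the function $g_i(\cdot,P)$ is continuous on $(0,\infty)$, because a sphere meets a hyperplane in a null set. The gradients associated with $f_\epsilon$ thus converge pointwise and boundedly to $G=(G_1,\dots,G_n)$. Hence the increments of $\mathcal H$ along segments avoiding $\mathcal S$ are the line integrals of $G$. By (8), $G$ is continuous, which proves the claim. If instead $\nu$ is absolutely continuous, approximate it in total variation by the measures of regular functions with a common range. The gradients then converge uniformly.

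For (iii), take $R\in(0,D)$ in the support of the singular part of $\nu$. Choose $p_1$ and $q=p_1+Re$ in $\operatorname{int}Q$, with $|e|=1$. Place the other agents at distinct interior points farther than $R$ from $q$. Then $Re\in\operatorname{int}C_1(P)$.

Suppose that $\mathcal H$ is differentiable at $P$ for every density. Consider the difference quotients of $\max_if(|\cdot-p_i|)$ obtained by moving $p_1$ to $p_1+e/k$. As $k\to\infty$, they converge against every element of $L^\infty(Q)$. Weakly Cauchy sequences in $L^1$ converge weakly [10, IV.8.6], so the limit functional is represented by an $L^1$ function. Testing against continuous densities and using (ii), we find that $(e\cdot\hat x)\mu$ is absolutely continuous on $C_1(P)$. Then $\nu$ is absolutely continuous near $R$, a contradiction. ∎

**Remarks 2.2.** (a) The argument in [1] gives a Lipschitz constant of order $\sqrt n$. (The factor $1/\sqrt n$ printed there should read $\sqrt n$.) To test the sharpness of (i), take $\phi=1$ and $f=1_{[0,R)}$. Pack $Q$ with cubes of side $2R$ and place two agents near the center of each. As the pairs merge, $|G_i|\to\kappa_{d-1}R^{d-1}$, and $n\sim2|Q|/(2R)^d$ as $R\to0$. In the plane this gives $|\nabla\mathcal H|\to\sqrt{2|Q|}$, against the bound $2\sqrt{|Q|}$. In any dimension, the Lipschitz constant for the $\ell^r$ norm is at least of order $R^{d/r-1}$. So the exponent $d$ in (i) cannot be increased.

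(b) The part of $\nu$ on $[D,\infty)$ only adds a constant to $\mathcal H$ on $Q^n$. Thus $\mathcal H$ is $C^1$ on $\mathcal D$ for all densities exactly when $\nu$ is absolutely continuous on $(0,D)$. For an explicit failure, let $n=1$ and $f=1_{[0,R)}$, and let $\phi$ be the indicator of a ball $B_R(0)\subset\operatorname{int}Q$. Then $\mathcal H(p)=\kappa_dR^d-\kappa_{d-1}R^{d-1}|p|+o(|p|)$.

We now come to the main result.

**Theorem 2.3.** *Let $f$ be a performance function with range $\rho$, let $M$ be given by (3), and let $0<\gamma\le1$.*

(i) *If $\phi$ is Lipschitz and $M$ is locally $\gamma$-Hölder on $(0,\infty)$, then $\nabla\mathcal H$ is locally $\gamma$-Hölder on $\mathcal D^\circ$. If $\phi$ is $C^1$ and $M$ is $C^1$ on $(0,\infty)$, then $\mathcal H$ is $C^2$ on $\mathcal D^\circ$. In both cases, if the hypothesis on $M$ holds on $\mathbb R$, the conclusion holds on $\mathcal D$.*

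(ii) *Conversely, let $n\ge2$ and $\rho<D/2$, and let $\phi$ be Lipschitz and positive. If $\nabla\mathcal H$ is locally $\gamma$-Hölder, respectively $C^1$, on $\mathcal D^\circ$, then so is $M$ on $(0,\infty)$.*

(iii) *If $n\ge4$, $\phi$ is continuous and positive, and $f$ is not constant on $(0,D)$, then $\mathcal H$ is not $C^3$ on $\mathcal D^\circ$.*

*Proof.* The Hölder statements in (i) follow from (8) and (5). For the $C^2$ statements, apply Proposition 1.3 to (7) with $\psi=\phi(p_i+x)$, on $\mathcal D^\circ$ or on $\mathcal U$. Formula (6) then gives the Hessian.

To prove (ii), we use the fact that moving $p_2$ changes only one constraint of agent 1. Since $M$ is constant on $[\rho,\infty)$, it suffices to work near a point $s_0\in(0,\rho]$. As $2s_0<D$, we can choose $p_1$ and $p_1+2s_0e$ in $\operatorname{int}Q$, with $|e|=1$. The closed ball having these points as a diameter does not contain $\operatorname{int}Q$. Place $p_3,\dots,p_n$ at distinct interior points outside this ball, and let $P(s)$ be the configuration with $p_2=p_1+2se$.

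Let $W$ be the polytope defined by the constraints of agent 1 other than the one from $p_2$. It does not depend on $s$. For $r$ in a small interval $I$ around $s_0$, the point $re$ satisfies all constraints of $W$ with a uniform margin. Put
$$g(x)=1_W(x)\,\phi(p_1+x)\,e\cdot\hat x,\qquad \Gamma(s)=e\cdot G_1(P(s))=\int_{\{e\cdot x\le s\}}g\,d\mu.$$
By (2), for $s<s'$ in $I$,
$$\Gamma(s')-\Gamma(s)=\int_s^{s'}\big[\phi(p_1+re)\,m(r)+E(r)\big]dr,\qquad E(r)=\int\big[g(x)-g(re)\big]\,d\sigma_{e,r}(x).\tag{9}$$
The function $g$ is bounded, and is Lipschitz near the segment $Ie$. Hence $|g(re+z)-g(re)|\le C|z|$ for all $r\in I$ and $z\perp e$. By (4), $E$ is bounded. Therefore
$$(\min\phi)\,\big(M(s')-M(s)\big)\le|\Gamma(s')-\Gamma(s)|+C'(s'-s),$$
which proves the Hölder statement.

Now let $\nabla\mathcal H$ be $C^1$. We have just shown that $M$ is locally Lipschitz on $(0,\infty)$. If $d=2$, Lemma 1.1(iv) implies that $\nu$ has no atoms. We claim that $E$ is continuous at each $r_0\in I$. In the representation (1), its integrand is
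$$K(R,r)\big[g\big(re+\sqrt{R^2-r^2}\,w\big)-g(re)\big].$$
This vanishes for $R\le r$ and is bounded by $CR(R^2-r^2)^{(d-2)/2}$ for $R>r$. For $R<r_0$ it is zero near $r_0$. For $R>r_0$ it is continuous at $r_0$ unless the argument of $g$ lies on a bounding hyperplane of $W$, and those pairs $(R,w)$ form a null set by Lemma 1.1(v). The value $R=r_0$ is $\nu$-null if $d=2$, and if $d\ge3$ the bound tends to zero there. Dominated convergence proves the claim. By (9), $m$ agrees almost everywhere on $I$ with the continuous function $(\Gamma'(r)-E(r))/\phi(p_1+re)$. So $M$ is $C^1$ on $I$.

To prove (iii), take $R\in(0,D)\cap\operatorname{supp}\nu$, and choose $p_1$ and $q=p_1+Re$ in $\operatorname{int}Q$, with $|e|=1$. Choose three further distinct interior points $p_2,p_3,p_4$ on a circle with center $q$ through $p_1$. Place the remaining agents at distinct interior points farther than $R$ from $q$. Write $p_k=p_1+2b_ka_k$ for $k=2,3,4$. Keep the unit vectors $a_k$ fixed, and vary the $b_k$ near their initial values $b_k^0=R\,a_k\cdot e$. The vectors $a_2,a_3$ are independent and their span contains $e$ and $a_4$. Write $a_4=\alpha a_2+\beta a_3$, so that $b_4^0=\alpha b_2^0+\beta b_3^0$.

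Now let $W$ be defined by the constraints of agent 1 other than these three, and define $g$ as above. Let $\zeta$ be the image of the signed measure $g\mu$ under $x\mapsto y=(y_2,y_3)=(a_2\cdot x,a_3\cdot x)$. The quantity $e\cdot x$ is a linear function of $y$ and equals $R$ at $y^0=(b_2^0,b_3^0)$. So $\zeta\ge0$ near $y^0$. Moreover $y^0\in\operatorname{supp}\zeta$, because $Re\in\operatorname{supp}\mu$ and $g>0$ near $Re$. We have
$$e\cdot G_1=\zeta\{y:\ y_2\le b_2,\ y_3\le b_3,\ \alpha y_2+\beta y_3\le b_4\}.$$
For fixed $b_4$, the distributional derivative $\partial_{b_2}\partial_{b_3}$ of this function is the restriction of $\zeta$ to the half-plane $\{\alpha y_2+\beta y_3\le b_4\}$.

If $\mathcal H$ were $C^3$, this restriction would have a continuous density on a fixed neighborhood of $y^0$, for every $b_4$ near $b_4^0$. Taking $b_4>b_4^0$ shows that $\zeta$ itself has a continuous density near $y^0$. That density must then vanish on each line $\alpha y_2+\beta y_3=b_4$. These lines fill a neighborhood of $y^0$, contradicting $y^0\in\operatorname{supp}\zeta$. ∎

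Combining Theorem 2.3 with Lemma 1.1 gives the following.

**Corollary 2.4.** *Let $\phi$ be a $C^1$ density and $f$ any performance function. On $\mathcal D$:*

(i) *if $d=2$, then $\mathcal H$ is locally $C^{1,1/2}$, and it is $C^2$ when $f$ is $\beta$-Hölder for some $\beta>\frac12$;*

(ii) *if $d=3$, then $\mathcal H$ is locally $C^{1,1}$, and it is $C^2$ when $f$ is continuous on $(0,\infty)$;*

(iii) *if $d\ge4$, then $\mathcal H$ is $C^2$.*

*Suppose also that $n\ge2$, $\rho<D/2$, $\phi>0$, and $f$ has a jump in $(0,\infty)$. Then the exponent in $C^{1,1/2}$ is optimal for $d=2$, and $\mathcal H$ is not $C^2$ for $d=3$.*

Extra regularity of $f$ allows less regularity of $\phi$.

**Corollary 2.5.** *If $f$ is Lipschitz, $f'$ has bounded variation, and $\phi$ is continuous, then $\mathcal H$ is $C^2$ on $\mathcal D$.*

*Proof.* By Lemma 1.1, $M\in C^1(\mathbb R)$. The field $X(x)=-f'(|x|)\hat x$ is bounded, and has bounded variation because $d\ge2$. By convexity, the perimeter of $C_i$ is at most that of $Q$. So the variation of $1_{C_i}X$ is bounded independently of $P$. For smooth $\phi$ of either sign, integration by parts bounds the first term of (6) by $C\|\phi\||v|$. The other terms obey the same bound locally on $\mathcal U$, since $m$ is bounded. Approximate $\phi$ uniformly on $Q$ by polynomials. As $\mathcal H$ is linear in $\phi$, the approximations converge locally in $C^2$. ∎

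The following cases illustrate these results. The first two are model problems from [1].

**Area problem.** For $f=1_{[0,R)}$, $\mathcal H$ is the weighted volume covered by the balls $B_R(p_i)$. Here $m(s)=|\mathbb S^{d-2}|R(R^2-s^2)^{(d-3)/2}$ for $|s|<R$. At $s=R$ this blows up for $d=2$, jumps for $d=3$, and is continuous for $d\ge4$. These are the three cases of Corollary 2.4.

**Mixed centroid-area problem.** Let $f(r)=-r^2$ for $r<R$ and $f(r)=c\le-R^2$ for $r\ge R$. If $c<-R^2$, there is a jump, as in the area problem. If $c=-R^2$, Corollary 2.5 shows that $\mathcal H$ is $C^2$ on $\mathcal D$ for continuous densities, despite the corner of $f$.

**Hemispherical performance.** Let $d=2$ and $f(r)=\sqrt{(R^2-r^2)_+}$, which is $\frac12$-Hölder. For $0\le s<R$,
$$m(s)=\int_{s^2}^{R^2}\frac{\sqrt u\,du}{\sqrt{(u-s^2)(R^2-u)}}\in[\pi s,\pi R],$$
while $m=0$ on $[R,\infty)$. Under the hypotheses of Theorem 2.3(ii), $\mathcal H$ is therefore locally $C^{1,1}$ but not $C^2$. So the condition $\beta>\frac12$ in Corollary 2.4(i) is sharp.

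In the plane the second derivatives of $\mathcal H$ can be unbounded. The last result of this section shows that, away from $\mathcal S$, the Hessian stays bounded above. This is the opposite side from the usual bound for a maximum of smooth functions, a version of which appears in [5].

**Theorem 2.6.** *Let $\phi$ be a Lipschitz density and $f$ any performance function. There is $\Lambda=\Lambda(Q,n,f,\phi)$ such that, for all $P,P'\in\mathcal D$,*
$$\big(\nabla\mathcal H(P)-\nabla\mathcal H(P')\big)\cdot(P-P')\le\frac{\Lambda}{\delta(P)}\,|P-P'|^2.$$

*Proof.* First let $f$ be regular and let $\phi$ be $C^1$. We bound $\sum_iv_i\cdot\partial_vG_i$ by means of (6). The first terms of (6) contribute at most $\operatorname{Lip}(\phi)\|\mu\||v|^2$. Each other term is the integral over a face of $(\partial_v\ell)(v_i\cdot x)$ against the nonnegative measure $\phi\,|x|^{-1}d\sigma_{a,b}$. Write $x=ba+z$ with $z\perp a$.

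For a facet of $Q$ we have $\partial_v\ell=-a\cdot v_i$ and $b\ge0$. Hence
$$(\partial_v\ell)(v_i\cdot x)=-b(a\cdot v_i)^2-(a\cdot v_i)(z\cdot v_i)\le|z||v_i|^2.$$

The face $V_i\cap V_j$ occurs twice. Let $(a,b)$ be the constraint that $j$ imposes on $i$. A point of the face has position $z+ba$ relative to $p_i$ and $z-ba$ relative to $p_j$, and the two measures agree in the variable $z$. Put
$$v^\pm=v_j\pm v_i,\qquad \xi=\tfrac12\,a\cdot v^-,\qquad \eta=-\frac{z\cdot v^-}{2b}.$$
Differentiating $a$ and $b$ shows that $\partial_v\ell$ equals $\xi+\eta$ for agent $i$ and $\xi-\eta$ for agent $j$. The two integrands add up to
$$(\xi+\eta)\,v_i\cdot(z+ba)+(\xi-\eta)\,v_j\cdot(z-ba)=-2b\xi^2+2b\eta^2+\xi\,z\cdot v^++b\eta\,a\cdot v^+.$$
The only term without a factor $z$ is nonpositive. Since $|z|\le D$ and $\delta(P)\le 2b\le D$, the sum is at most
$$\Big(\frac{|z|^2}{b}+2|z|\Big)\big(|v_i|^2+|v_j|^2\big)\le\frac{4D}{\delta(P)}\,|z|\,\big(|v_i|^2+|v_j|^2\big).$$
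By (4), the Hessian at $P$ is bounded above by $\Lambda_0(\delta(P))$ times the identity, where
$$\Lambda_0(\delta)=\operatorname{Lip}(\phi)\|\mu\|+c_\nu\|\phi\|\big(N+4(n-1)D/\delta\big).$$

If $|P-P'|\le\delta(P)/4$, the separation is at least $\delta(P)/2$ along the segment from $P$ to $P'$. The desired inequality then holds with constant $\Lambda_0(\delta(P)/2)$. It extends to Lipschitz $\phi$ by mollifying a nonnegative extension with the same bounds. It then extends to general $f$ through $f_\epsilon$, because the gradients converge pointwise and the quantities $\|\mu\|$ and $c_\nu$ converge.

If $|P-P'|>\delta(P)/4$, the bound $|\nabla\mathcal H|\le\sqrt n\|\phi\|\|\mu\|$ gives the inequality with constant $8\sqrt n\|\phi\|\|\mu\|/\delta(P)$. Since $\delta(P)\le D$, both constants are at most $\Lambda/\delta(P)$ for a suitable $\Lambda$. ∎

## 3. Consequences for spatially-distributed algorithms

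By (7), $G_i$ depends only on $V_i\cap B_\rho(p_i)$ and the density there. Each agent can therefore compute it from the positions of the agents within distance $2\rho$. Set
$$\lambda=\|\phi\|\int|x|^{-1}d\mu=\|\phi\|\,|\mathbb S^{d-1}|\int R^{d-2}\,d\nu(R).$$
We assume $\lambda>0$, since otherwise $\mathcal H$ is constant. Every constraint $(a,b)$ of agent $i$ satisfies $a\cdot x\le b$ on $C_i$, and so
$$a\cdot G_i\le\lambda\max\{b,0\}.\tag{10}$$

### 3.1. Continuous-time ascent

Invariance of $\mathcal D$ under the gradient flow is studied in [1, 11]. We add uniqueness, Lipschitz dependence on the initial condition, and a bound on the separation.

**Proposition 3.1.** *Let $\phi$ be a Lipschitz density and $f$ any performance function. For each $P_0\in\mathcal D$, the system $\dot p_i=G_i(P)$ has a unique forward solution starting at $P_0$. It exists for all $t\ge0$, remains in $\mathcal D$, and satisfies $\delta(P(t))\ge e^{-\lambda t}\delta(P_0)$. Two such solutions satisfy*
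$$|P(t)-P'(t)|\le\exp\big(\Lambda te^{\lambda t}/\delta(P_0)\big)\,|P_0-P_0'|.$$

*Proof.* The vector field is continuous outside $\mathcal S$, so local solutions exist by Peano's theorem. Along a solution, $\dot b=-a\cdot G_i$ for a facet and $\dot b=\frac12a\cdot(G_j-G_i)$ for a pair of agents. In both cases (10) gives $\dot b\ge-\lambda\max\{b,0\}$. Since $b(0)\ge0$, it follows that $b(t)\ge e^{-\lambda t}b(0)$. On bounded time intervals the solution thus stays in a compact subset of $\mathcal D$, and so it is global. Theorem 2.6 and Gronwall's inequality give the last estimate, and with it uniqueness. ∎

**Remark 3.2.** No Hölder condition of exponent $\alpha<1$ can replace the Lipschitz condition on $\phi$. Let $n=1$, $f=1_{[0,R)}$ and $B_{2R}(0)\subset Q$, and take
$$\phi(q)=2R^\alpha+\operatorname{sgn}(|q|-R)\,\big||q|-R\big|^\alpha.$$
By symmetry, $G_1(he)=g(h)e$ for a unit vector $e$ and small $h\ge0$, with $g(0)=0$. Dominated convergence gives
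$$\lim_{h\downarrow0}h^{-\alpha}g(h)=R^{d-1}\int_{\mathbb S^{d-1}}|u\cdot e|^{1+\alpha}du>0.$$
Thus $1/g$ is integrable at $0$. The equation $\dot h=g(h)$ has both the zero solution and a solution that leaves the origin.

### 3.2. Discrete-time ascent

The general discrete-time algorithm of [1] uses a line search. Estimate (8) allows explicit steps of the kind that is standard for functions with Hölder gradient [12, 13]. Let $\gamma=\frac12$ if $d=2$ and $\gamma=1$ if $d\ge3$. Let $L_M$ be the $\gamma$-Hölder constant of $M$ on $\mathbb R$, and for Lipschitz $\phi$ put
$$A=\|\mu\|\operatorname{Lip}(\phi)D^{1-\gamma}+(n-1+N)\|\phi\|L_M.$$
The agents share the constants $A$ and $\lambda$, and update simultaneously by
$$p_i^+=p_i+\tau_iG_i(P),\qquad \tau_i=\min\Big\{\frac1{2\lambda},\ A^{-1/\gamma}|G_i(P)|^{1/\gamma-1}\Big\}.\tag{11}$$
For $d\ge3$ the step size is constant.

**Proposition 3.3.** *Let $\phi$ be a Lipschitz density, $f$ any performance function, and $P_0\in\mathcal D$. The iterates $P_k$ of (11) remain in $\mathcal D$, the values $\mathcal H(P_k)$ do not decrease, and $\nabla\mathcal H(P_k)\to0$. Moreover, with $C$ independent of $P_0$,*
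$$\min_{0\le k<T}|\nabla\mathcal H(P_k)|\le\begin{cases}C\,T^{-1/3},&d=2,\\ C\,T^{-1/2},&d\ge3.\end{cases}$$

*Proof.* By (10), $a\cdot(p_i^+-p_i)\le b/2$ for every constraint of agent $i$. So $p_i^+$ lies in $Q$, strictly on its own side of each bisector. Hence $P^+\in\mathcal D$.

Fix the cell $V_i=V_i(P)$ and let $F_i(p)=\int_{V_i}f(|q-p|)\phi(q)\,dq$. This is the one-agent function of a polytope with at most $n-1+N$ facets, and $\nabla F_i(p_i)=G_i(P)$. By (8) for one agent, $\nabla F_i$ is $\gamma$-Hölder on $Q$ with constant $A$. Since $A(\tau_i|G_i|)^\gamma\le|G_i|$,
$$F_i(p_i^+)-F_i(p_i)\ge\tau_i|G_i|^2-\frac{A(\tau_i|G_i|)^{1+\gamma}}{1+\gamma}\ge\frac{\gamma}{1+\gamma}\,\tau_i|G_i|^2\ge c\,|G_i|^{1+1/\gamma}.$$
Here $c>0$ is independent of $P$, because $|G_i|\le\|\phi\|\|\mu\|$. We have $\mathcal H(P)=\sum_iF_i(p_i)$ and $\mathcal H(P^+)\ge\sum_iF_i(p_i^+)$. The oscillation of $\mathcal H$ is at most $\|\nu\|\|\phi\||Q|$. Therefore
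$$c\sum_{k\ge0}\sum_i|G_i(P_k)|^{1+1/\gamma}\le\|\nu\|\,\|\phi\|\,|Q|,$$
and the claims follow. ∎

## 4. Conclusions and future work

For positive $C^1$ densities, at least two agents and range below half the diameter, the single function $M$ determines the Hölder and $C^1$ regularity of $\nabla\mathcal H$ at interior configurations. Three questions are left open here: (1) the exact criterion in a fixed polytope when $\rho\ge D/2$, where we have proved only sufficiency; (2) the corresponding theory for curved or non-convex environments; and (3) the best factor in the planar Lipschitz bound, which lies between $\sqrt2$ and $2$.

## Appendix A. Proof of Lemma 1.1

For $d\ge4$ the kernel $K$ is continuous, which gives (ii). For $d=3$ we have $m(s)=2\pi\int_{R>|s|}R\,d\nu(R)$, which gives (iii).

For (i), continuity of $m$ clearly makes $M$ continuously differentiable. For the converse, since $m$ is even, it suffices to show that $m(s)$ is the right derivative of $M$ at every $s\ge0$. For $d\ge3$ this follows from right continuity of $m$. For $d=2$, the averages $h^{-1}\int_s^{s+h}K(R,r)\,dr$ tend to $K(R,s)$ for every $R$. They are at most $2K(R,s)$, because
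$$K(R,r)\le K(R,s)\sqrt{\frac{R-s}{R-r}}\qquad(s\le r<R).$$
Use dominated convergence if $m(s)<\infty$, and Fatou's lemma otherwise.

For (iv), let $\langle\cdot\rangle$ denote projection onto $[-1,1]$. Then
$$M(s')-M(s)=2\int R\big[\arcsin\langle s'/R\rangle-\arcsin\langle s/R\rangle\big]\,d\nu(R).$$
Since $\arcsin$ is $\frac12$-Hölder, this is at most $C|s'-s|^{1/2}\int\sqrt R\,d\nu$ in absolute value. An atom at $R$ gives, for small $h>0$,
$$M(R)-M(R-h)\ge2R\,\nu(\{R\})\arccos(1-h/R)\ge c\sqrt h.$$

Now let $f$ be $\beta$-Hölder with $\beta>\frac12$. For $0\le s<R\le\rho$ we have $K(R,s)\le\sqrt\rho\,(R-s)^{-1/2}$. A dyadic decomposition gives $\int_{(s,s+\epsilon]}K\,d\nu\le C\epsilon^{\beta-1/2}$, uniformly in $s$. Multiply $K$ by a continuous cutoff that vanishes for $R-s\le\epsilon/2$ and equals one for $R-s\ge\epsilon$. This exhibits $m$ as a uniform limit of continuous functions on $[0,\infty)$. By evenness, $m$ is continuous on $\mathbb R$.

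For (v), two distinct hyperplanes are disjoint or meet in a flat of dimension $d-2$. If $d\ge3$, this flat meets each sphere in (1) in a null set. If $d=2$, it is a single point, which involves only one value of $R$. ∎

## Appendix B. Proof of Proposition 1.3

By Lemma 1.1, $m$ is finite and continuous near every $b_l(P)$, and $\nu$ has no atoms if $d\le3$. Let $\chi_\epsilon$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. The functions
$$\Phi_\epsilon(P)=\int\prod_l\chi_\epsilon(\ell_l)\,\psi\,\hat x\,d\mu$$
are $C^1$ and converge pointwise to $\Phi$. We show that, along any sequences $\epsilon\to0$ and $P_\epsilon\to P\in\mathcal O$, the derivatives $\partial_v\Phi_\epsilon(P_\epsilon)$ converge to the right-hand side of (6) at $P$. This implies that the derivatives converge locally uniformly to a continuous limit, which proves the proposition.

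The term in which the derivative falls on $\psi$ converges by dominated convergence, since hyperplanes are $\mu$-null.

Fix $l$. Write $(a,b)$ and $(a_\epsilon,b_\epsilon)$ for the values of $(a_l,b_l)$ at $P$ and $P_\epsilon$. By (2), the term in which the derivative falls on the $l$th factor is
$$\int\chi_\epsilon'(b_\epsilon-s)\,J_\epsilon(s)\,ds,\qquad J_\epsilon(s)=\int\Psi_\epsilon\,d\sigma_{a_\epsilon,s},$$
where $\Psi_\epsilon=\psi\,(\partial_v\ell_l)\,\hat x\prod_{k\ne l}\chi_\epsilon(\ell_k)$ is evaluated at $P_\epsilon$. The function $\chi_\epsilon'$ is a probability density on $[0,\epsilon]$. It therefore suffices to prove that $J_\epsilon(s_\epsilon)$ converges to the $l$th summand of (6) whenever $s_\epsilon\to b$.

Choose rotations $O_\epsilon$ tending to the identity with $O_\epsilon a=a_\epsilon$. Then
$$J_\epsilon(s_\epsilon)=\int K(R,s_\epsilon)\int_{\mathbb S^{d-1}\cap a^\perp}\Psi_\epsilon\Big(O_\epsilon\big(s_\epsilon a+\sqrt{(R^2-s_\epsilon^2)_+}\,w\big)\Big)\,dw\,d\nu(R),$$
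with the convention $\hat0=0$. The inner integrals are uniformly bounded.

We have $K(R,s_\epsilon)\to K(R,b)$ for $\nu$-almost every $R$. Indeed, the only possible exception is $R=|b|$ with $d\le3$, and this value is not an atom. The integrals of these nonnegative kernels also converge, because $m$ is continuous at $b$. By Scheffé's lemma, the kernels converge in $L^1(\nu)$. We may thus replace $K(R,s_\epsilon)$ by $K(R,b)$, with an error that tends to zero.

For $R>|b|$, the argument of $\Psi_\epsilon$ tends to $x=ba+\sqrt{R^2-b^2}\,w\ne0$. The hyperplanes are distinct, so Lemma 1.1(v) shows that, for almost every $(R,w)$, we have $\ell_k(x,P)\ne0$ for all $k\ne l$. For such $(R,w)$, the product of the cutoffs tends to $1_{C(P)}(x)$. Dominated convergence for the finite measure $K(R,b)\,d\nu(R)\,dw$ now gives
$$J_\epsilon(s_\epsilon)\longrightarrow\int_{C(P)}\psi\,(\partial_v\ell_l)\,\hat x\,d\sigma_{a,b},$$
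as required. ∎
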